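# Uniform Mean Estimation under Strong Mixing Takes Exactly $d+1$ Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The means of a bounded class of finite fat-shattering dimension can be estimated uniformly from i.i.d. or $\beta$-mixing data. For strongly mixing ($\alpha$-mixing) data, we show that this depends on the number of independent trajectories, and we determine that number exactly. If the dimension at a sufficiently fine scale is $d$, then $d+1$ long trajectories suffice at every mixing rate. With $d$ trajectories of any length, every estimator can fail, even on reversible Markov chains with spectral gap arbitrarily close to one. The median of the trajectory means needs exactly $2d+1$ trajectories, and the pooled mean needs about $d/\varepsilon$ for accuracy $\varepsilon$. As a consequence, every class of VC dimension $d$ is agnostically learnable from $d+1$ strongly mixing trajectories.

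## 1 Introduction

Many learning guarantees rest on estimating the means of infinitely many functions from one data set. For i.i.d. data, a distribution-free sample size exists once the fat-shattering dimension of the class is finite at a scale proportional to the accuracy [2, 18]. This remains true under $\beta$-mixing, because distant blocks of such a process can be coupled with independent ones [13, 15, 20].

Strong mixing is a weaker assumption. It controls the average of each single function, but provides no such coupling. For example, a spectral gap bounds the $\alpha$-coefficients of a Markov chain regardless of its state space, and does not do so for the $\beta$-coefficients. Whether $\alpha$-mixing can replace $\beta$-mixing in the theory of uniform convergence is a question that goes back to Yu [20] and Vidyasagar [19].

We study the distribution-free form of this question, and we extend it by allowing restarts. The data are $\kappa$ independent trajectories, each of length $m$, of a stationary process with unknown marginal $P$. Given a class $\mathcal F$ and a bound on the mixing rate, we ask for an estimator $\hat\mu$ and a length $m$ such that every process obeying the bound satisfies
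$$\Pr\Big(\sup_{f\in\mathcal F}|\hat\mu(f)-Pf|\le\varepsilon\Big)\ge1-\delta. \tag{1.1}$$
The classical setting is $\kappa=1$. We find the least $\kappa$ for which (1.1) can always be achieved.

**Contributions.**

- We prove that $d+1$ trajectories suffice, where $d$ bounds the fat-shattering dimension at scale $\varepsilon/(3d+7)$. The estimator does not need to know the mixing rate.
- We prove that $d$ trajectories do not suffice for any estimator, however fine the scale at which $d$ is measured. In particular, the answer for a single trajectory is negative already in dimension one.
- We show that the median of means needs exactly $2d+1$ trajectories, so it is not optimal. The pooled mean has limiting worst-case error $\min\{1,d/\kappa\}$, up to a term proportional to the scale.
- We apply these results to agnostic classification, and give polynomial rates for classes of finite pseudo-dimension.

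## 2 Related Work

Uniform convergence for i.i.d. data is characterized in [2, 18]; see [4] for recent work on its rate and scale. Nobel and Dembo [15] transferred uniform laws to $\beta$-mixing processes, and rates were obtained in [13, 20, 21]. Gamarnik [9] bounded the sample complexity of VC classes on finite Markov chains, with a dependence on the number of states. Adams and Nobel [1] proved a uniform law for countable VC classes under every fixed ergodic process. Their theorem gives no sample size valid for a whole family of processes, so it is compatible with our lower bounds.

Existing guarantees under $\alpha$-mixing assume more than a combinatorial dimension, typically bracketing numbers [6] or covers in the supremum norm [16]. For linear regression, Tu, Frostig and Soltanolkotabi [17] found a phase transition when the number of trajectories reaches the order of the dimension. We know of no earlier exact threshold for general classes.

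Combining low-variance averages across independent repetitions by a median is classical [5]. Høgsgaard and Paudice [11] analyzed this estimator uniformly over a class, for i.i.d. heavy-tailed data. They symmetrize, discretize and permute whole blocks, and let the discretization fail on a few of them. Our proof of Theorem 4 adapts that technique.

Lemma 1 uses the weak regularity lemma of Frieze and Kannan [8], and is a dependent-data analogue of the sampling bounds for cut norms in [3]. Our lower bounds let each observation carry part of the description of the target, a device reminiscent of the multiclass examples in [7].

## 3 The Number of Trajectories

This section states the main results and derives them from four lemmas, which are proved in Appendices A and B.

### 3.1 Notation

Throughout, $\mathcal X$ is a standard Borel space and $\mathcal F$ is a countable class of measurable functions $\mathcal X\to[0,1]$. We write $[k]=\{1,\dots,k\}$ and $\mu f=\int f\,d\mu$.

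A function $f$ *realizes the pattern* $M\subseteq[k]$ at points $x_1,\dots,x_k$, with levels $w_1,\dots,w_k$ and margin $\gamma$, if $f(x_i)\ge w_i+\gamma$ for $i\in M$ and $f(x_i)\le w_i-\gamma$ for $i\notin M$. The dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the largest $k$ such that $\mathcal F$ realizes all $2^k$ patterns at some points and levels.

For a stationary process $(X_t)$, let
$$\alpha(j)=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge j)\}.$$
A *rate* is a sequence $a=(a_j)$ tending to zero. The process is *$a$-mixing* if $\alpha(j)\le a_j$ for all $j\ge1$.

Let $Q_i$ be the empirical measure of the $i$-th trajectory. For $|g|\le1$, Ibragimov's inequality [12] states that $|\mathrm{Cov}(g(X_0),g(X_j))|\le4\alpha(j)$. Hence
$$\mathbb E(Q_ig-Pg)^2\le\sigma_m^2:=\frac1m\Big(1+8\sum_{1\le j<m}a_j\Big),\qquad\text{and }\sigma_m\to0. \tag{3.1}$$

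### 3.2 Proof Overview

On any $d+1$ points, the class misses some pattern. The indicators of the missing patterns are finitely many functions of $d+1$ variables, which we call tests. We never discretize $\mathcal F$ itself. Instead we discretize the tests, and evaluate them with at most one point from each trajectory. This requires only the variance bound (3.1).

If a function had the wrong mean on all $d+1$ trajectories, then replacing trajectories by $P$ would produce every pattern. So at least one trajectory is right for each function. The difficulty is that we do not know which one.

Suppose, then, that two distributions both explain the data, and that $f$ is low under the first and high under the second. Let $A$ be the set of trajectories on which $f$ is high. The first explanation produces the patterns contained in $A$, and the second produces those containing $A$. Together they give a pattern of every size. Permuting the trajectories then gives all patterns, a contradiction. The main work is that the two explanations match the points of different trajectories in different ways.

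For the lower bound, we use functions that decay very slowly with the distance from $d$ vertices of an expander. Such a function equals one on $d$ entire trajectories, and each trajectory costs only one dimension. We then glue copies of the expander so that $d$ trajectories cannot identify the copy they came from.

### 3.3 Main Result

Fix $d\ge1$ and $\gamma\in(0,1)$ with $\mathrm{fat}_\gamma(\mathcal F)\le d$. Put $k=d+1$, $J=\lceil1/\gamma\rceil$ and $W=\{1/J,2/J,\dots,1\}$.

**Definition 1 (Tests).** For $w\in W^k$ and $M\subseteq[k]$, the *test* $g_{w,M}:\mathcal X^k\to\{0,1\}$ equals one at $x$ when no $f\in\mathcal F$ realizes $M$ at $x$ with levels $w$ and margin $\gamma$.

The dimension bound gives
$$\sum_{M\subseteq[k]}g_{w,M}\ge1\quad\text{everywhere, for every }w. \tag{3.2}$$

For a finite measurable partition $\mathcal C$ of $\mathcal X$, let $\|\lambda-\lambda'\|_{\mathcal C}=\sum_{C\in\mathcal C}|\lambda(C)-\lambda'(C)|$. For a tuple of measures $\lambda=(\lambda_1,\dots,\lambda_k)$, we write $\int g\,d\lambda$ for the integral against their product.

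**Definition 2 (Fit).** Let $P'$ be a probability measure. A tuple $\lambda$ is *admissible* if $0\le\lambda_j\le\mu_j$ for some $\mu_1,\dots,\mu_k\in\{P',Q_1,\dots,Q_k\}$, with no trajectory used twice. We say that $P'$ *$\xi$-fits* the data if there is a finite measurable partition $\mathcal C$ such that:

- **(F1)** $\|Q_i-P'\|_{\mathcal C}\le\xi$ for all $i\in[k]$.
- **(F2)** For every test $g$ and all admissible $\lambda,\lambda'$,
$$\Big|\int g\,d\lambda-\int g\,d\lambda'\Big|\le\xi+\sum_{j=1}^k\|\lambda_j-\lambda'_j\|_{\mathcal C}.$$

Our estimator selects any $P'$ that $\xi$-fits the data and returns $\hat\mu(f)=P'f$. Here $\xi$ is a small constant depending only on $d$ and $\gamma$. If nothing fits, it returns zero. The guarantee below holds on a measurable event that does not depend on the selection.

**Theorem 1 (Main theorem).** Let $d\ge1$ and $\gamma\in(0,1)$.

1. For every rate $a$ and $\delta\in(0,1)$, there is $m_0=m_0(d,\gamma,\delta,a)$ with the following property. If $\mathrm{fat}_\gamma(\mathcal F)\le d$, then from $d+1$ independent trajectories of length $m\ge m_0$ of any $a$-mixing process,
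$$\Pr\Big(\sup_{f\in\mathcal F}|\hat\mu(f)-Pf|\le(3d+7)\gamma\Big)\ge1-\delta.$$
2. For every $\rho\in(0,1)$, there is a class $\mathcal F$ with $\mathrm{fat}_\gamma(\mathcal F)\le d$, and with finite dimension at every scale, for which the following holds. For every $m$ and every possibly randomized estimator using $d$ trajectories of length $m$, some stationary reversible finite Markov chain with $\alpha(j)\le\rho^j$ satisfies
$$\Pr\Big(\sup_{f\in\mathcal F}|\hat\mu(f)-Pf|\ge\tfrac13\Big)\ge\tfrac12.$$

The next theorem covers the two standard estimators. The median of an even number of values is the average of the middle two.

**Theorem 2.** Fix $\kappa\ge1$.

1. For classes and processes as in Theorem 1(1), and $m\ge m_1(d,\gamma,\delta,a,\kappa)$, the following holds with probability at least $1-\delta$. Every $f\in\mathcal F$ has $|Q_if-Pf|>4\gamma$ for at most $d$ indices $i\in[\kappa]$. Hence the pooled mean has uniform error at most $d/\kappa+4\gamma$. If $\kappa\ge2d+1$, the median of $Q_1f,\dots,Q_\kappa f$ has uniform error at most $4\gamma$.
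2. For the class in Theorem 1(2) and every $m$, there is a chain as in that statement on which the pooled mean surely has uniform error at least $\min\{1,d/\kappa\}-1/(3m)$. If $\kappa\le2d$, the median surely has uniform error at least $1/2-1/(3m)$.

**Remark 1.**

- The threshold for (1.1) is exactly $d+1$ whenever $(3d+7)\gamma\le\varepsilon<1/3$, $\delta<1/2$, and $a_j\ge\rho^j$ for some $\rho>0$. This includes all geometric and polynomial rates.
- The upper bounds use only (3.1) and independence across trajectories. They therefore also apply to independent batches whose points are merely pairwise independent.
- We have not optimized $m_0$. For fixed $d$ and $\delta$, the proof requires $1/\sigma_m$ to be doubly exponential in $1/\gamma$. Section 4.2 gives polynomial bounds with more trajectories.

### 3.4 Analysis

The first lemma shows that the true marginal explains the data.

**Lemma 1 (Discretization).** For all $\xi,\delta>0$, there is $\sigma^*=\sigma^*(d,\gamma,\xi,\delta)>0$ such that, if $\sigma_m\le\sigma^*$, then $P$ $\xi$-fits the data with probability at least $1-\delta$.

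The next two lemmas are deterministic. They hold for every $\xi\le\xi_0$, where $\xi_0>0$ depends only on $d$ and $\gamma$.

**Lemma 2 (Replacement).** If $P$ $\xi$-fits the data, then every $f\in\mathcal F$ satisfies $|Q_if-Pf|\le4\gamma$ for some $i\in[k]$.

**Lemma 3 (Permutation).** If $P$ and $P'$ both $\xi$-fit the data, then $|P'f-Pf|\le(3k+4)\gamma$ for every $f\in\mathcal F$.

The last lemma supplies the hard instances. For a graph with vertex set $V$, let $\mathcal T$ be the family of nonempty subsets of $V$ with at most $d$ elements. Let $\Theta=\mathbb F_2^{\mathcal T}$, with standard basis $(e_\tau)$. A vector is *even* or *odd* according to the size of its support.

**Lemma 4 (Gluing).** Let $d,m,n\ge1$ be integers and $\rho\in(0,1)$. There is a finite regular graph whose random walk has all nontrivial eigenvalues in $[-\rho,\rho]$, together with a finite set $\mathcal X$, injections $p_\theta:V\to\mathcal X$ for $\theta\in\Theta$, and functions $f_\zeta:\mathcal X\to[0,1]$ for even $\zeta\in\Theta$, such that:

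- **(a)** If $\mathrm{dist}(v,\tau)\le m$, then $p_{\theta+e_\tau}(v)=p_\theta(v)$.
- **(b)** $f_\zeta\circ p_\zeta\equiv1$, whereas $f_\zeta\circ p_{\zeta+e_\tau}$ has average at most $1/(3m)$ over $V$.
- **(c)** There are no $d+1$ points and levels at which the functions $f_\zeta$ realize all patterns of size at least $d$ with margin $1/n$.

*Proof of Theorem 1.* Take $\xi=\xi_0$. By (3.1) and Lemma 1, for large $m$ the marginal $P$ fits with probability at least $1-\delta$. On this event the estimator selects some fitting $P'$, and Lemma 3 proves part 1.

For part 2, apply Lemma 4 for each $m$, with $n=\max\{m,\lceil1/\gamma\rceil\}$. Take the disjoint union of the domains, and extend each function by zero.

Suppose that $d+1$ points are shattered. Every high value is then positive. So all the points lie in one component, and every function realizing a nonempty pattern belongs to that component. By (c), $\mathrm{fat}_\gamma(\mathcal F)\le d$. At any other scale $\gamma'$, only the finitely many finite components with $m<1/\gamma'$ can contain more than $d$ shattered points. Thus the dimension is finite at every scale.

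Now fix $m$. For $\theta\in\Theta$, take the image under $p_\theta$ of the stationary random walk, and call its marginal $P_\theta$. This is a reversible chain. By the Markov property and the eigenvalue bound, its past and future at lag $j$ have maximal correlation at most $\rho^j$. Hence $\alpha(j)\le\rho^j$.

Draw $\theta$ uniformly and independently of the $d$ walks, and let $\tau$ be the set of their starting vertices. By (a), $\theta$ and $\theta+e_\tau$ produce identical data. Let $\zeta$ be the even one of the two. Condition on the walks, on $\zeta$, and on the estimator's randomness. Then $\hat\mu(f_\zeta)$ is fixed. By (b), the true mean of $f_\zeta$ is equally likely to be $1$ or at most $1/3$. The error is therefore at least $1/3$ with probability at least $1/2$. Averaging gives a fixed $\theta$ with the same property. ∎

*Proof of Theorem 2.* For part 1, apply Lemmas 1 and 2 to every set of $d+1$ trajectories and take a union bound.

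For part 2, fix an odd $\theta$ in component $m$. Let $\tau$ consist of the starting vertices of the first $\min\{d,\kappa\}$ walks. By (a) and (b), $f_{\theta+e_\tau}$ equals one along these trajectories and has mean at most $1/(3m)$. It is nonnegative on the other trajectories, which gives both bounds. ∎

## 4 Applications

We apply the results to classification, and then give explicit rates for the median.

### 4.1 Agnostic Classification

**Preliminaries.** The process now takes values in $\mathcal X\times\{0,1\}$. For a classifier $h$, let $\mathrm{err}(h)=P\{(x,y):h(x)\ne y\}$.

**Theorem 3.** Let $\mathcal H$ be a countable class of VC dimension $d\ge1$. For all $\varepsilon,\delta\in(0,1)$ and every rate $a$, there are $m=m(d,\varepsilon,\delta,a)$ and a learner with the following property. From $d+1$ independent $a$-mixing trajectories of length $m$, it returns $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,
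$$\mathrm{err}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon.$$

Conversely, for $d\ge4$ and $\rho\in(0,1)$, some countable class of VC dimension at most $d$ is not learnable from $\lfloor d/2\rfloor-1$ trajectories. For every length and every learner, the expected error is at least $0.49$ on some realizable reversible chain with $\alpha(j)\le\rho^j$.

The proof is in Appendix C.

**Remark 2.**

- The number of restarts depends neither on the accuracy nor on the confidence.
- The hard class in Theorem 1 is real-valued. For binary classes, our bounds leave a gap of about a factor of two.

### 4.2 Rates for Classes of Finite Pseudo-Dimension

**Preliminaries.** The pseudo-dimension of $\mathcal F$ is the VC dimension of its subgraphs. If it is at most $d$, Haussler's theorem [10] gives, for every probability measure $\mu$ and $u\in(0,1]$, an $L_1(\mu)$-cover of radius $u$ and size at most $e(d+1)(2e/u)^d\le(30/u)^d$.

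**Theorem 4.** Let $\mathcal F$ have pseudo-dimension at most $d$, where $d\ge1$, and let $\varepsilon,\delta\in(0,1)$. The median of the trajectory means satisfies (1.1) in each of the following cases:

1. $\kappa=2d+1$ and $\sigma_m^2\le c_d\,\delta\,\varepsilon^{d+2}$, where $c_d>0$ depends only on $d$.
2. $\kappa\ge2d\log_2(2^{24}/\varepsilon)+2\log_2(2/\delta)$ and $\sigma_m\le\varepsilon/384$.

The proof is in Appendix D.

**Remark 3.** If $\sum_ja_j<\infty$, the second case uses $O\big((d\log(2/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ observations in total. This is the i.i.d. sample complexity up to one logarithm.

## 5 Conclusions

Under strong mixing, the fat-shattering dimension counts the restarts needed for uniform mean estimation. The worst-case number of trajectories is $d+1$ for the best estimator and $2d+1$ for the median of means. Three questions remain open: the exact threshold for binary classes, whether $d+1$ trajectories of polynomial length suffice under geometric mixing, and whether the accuracy $(3d+7)\gamma$ must grow with $d$.

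## References

[1] T. Adams and A. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.*, 2010.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[3] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[4] N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[5] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[6] D. Andrews and D. Pollard. An introduction to functional central limit theorems for dependent stochastic processes. *Int. Stat. Rev.*, 1994.

[7] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

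[8] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[9] D. Gamarnik. Extension of the PAC framework to finite and countable Markov chains. *IEEE Trans. Inf. Theory*, 2003.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[11] M. M. Høgsgaard and A. Paudice. Uniform mean estimation for heavy-tailed distributions via median-of-means. arXiv:2506.14673, 2025.

[12] I. Ibragimov. Some limit theorems for stationary processes. *Theory Probab. Appl.*, 1962.

[13] R. Karandikar and M. Vidyasagar. Rates of uniform convergence of empirical means with mixing processes. *Statist. Probab. Lett.*, 2002.

[14] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

[15] A. Nobel and A. Dembo. A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.*, 1993.

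[16] I. Steinwart and A. Christmann. Fast learning from non-i.i.d. observations. *NIPS*, 2009.

[17] S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. *JMLR*, 2024.

[18] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

[19] M. Vidyasagar. Convergence of empirical means with alpha-mixing input sequences, and an application to PAC learning. *IEEE CDC*, 2005.

[20] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

[21] I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. *ICML*, 2024.

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

For bounded $h:\mathcal X^k\to\mathbb R$ and a tuple $\mu$ of probability measures, define
$$\|h\|_\mu=\sup_{|u_1|,\dots,|u_k|\le1}\Big|\int h(x)\prod_ju_j(x_j)\,d\mu\Big|.$$
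By multilinearity, we may take the $u_j$ to be $\pm1$-valued. There are $N=(2J)^k$ tests. For a partition $\mathcal C$, let $g^{\mathcal C}$ be the $P^{\otimes k}$-average of $g$ on each product of cells, with value zero on null products.

*The partition.* For any $\eta>0$, there is a deterministic partition $\mathcal C$ with at most $K=2^{kN/\eta^2}$ cells such that $\|g-g^{\mathcal C}\|_{(P,\dots,P)}\le\eta$ for every test. Indeed, start from the trivial partition. If a test violates the bound, refine by the signs of the witnessing $u_j$. This multiplies the number of cells by at most $2^k$, and increases $\sum_g\|g^{\mathcal C}\|_{L_2(P^{\otimes k})}^2$ by at least $\eta^2$. That sum never exceeds $N$.

*Replacing $P$ by a trajectory.* Let $|h|\le1$, fix $\mu_2,\dots,\mu_k$, and let $\nu$ be their product. For $U(y)=\prod_{j\ge2}u_j(y_j)$, put $T_U(x)=\int h(x,y)U(y)\,d\nu(y)$. Then $|T_U|\le1$ and $\|h\|_\mu=\sup_U\mu_1|T_U|$. Moreover,
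$$(Q_i|T_U|)^2\le Q_iT_U^2\le P|T_U|+\iint\big|(Q_i-P)\big(h(\cdot,y)h(\cdot,y')\big)\big|\,d\nu(y)\,d\nu(y').$$
The last term does not depend on $U$, and has expectation at most $\sigma_m$ by (3.1). With $\Phi(t)=\sqrt{t+\sigma_m}$, this gives
$$\mathbb E\|h\|_{(Q_i,\mu_2,\dots,\mu_k)}\le\Phi\big(\|h\|_{(P,\mu_2,\dots,\mu_k)}\big).$$

The same holds in every coordinate. The trajectories are independent and $\Phi$ is increasing and concave, so we can apply the bound one coordinate at a time. For every test and every tuple $\mu$ from $\{P,Q_1,\dots,Q_k\}$ that uses no trajectory twice,
$$\mathbb E\|g-g^{\mathcal C}\|_\mu\le\vartheta:=\max_{0\le j\le k}\Phi^{\circ j}(\eta).$$
Note that $\vartheta\to0$ as $\eta,\sigma_m\to0$. Also, $\mathbb E\|Q_i-P\|_{\mathcal C}\le K\sigma_m$.

*Conclusion.* By Markov's inequality, (F1) holds and all the norms $\|g-g^{\mathcal C}\|_\mu$ are at most $\xi/2$, except with probability
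$$\big(2N(k+1)^k\vartheta+kK\sigma_m\big)/\xi.$$
Choose first $\eta$ and then $\sigma^*$ to make this at most $\delta$.

On the remaining event, an admissible $\lambda$ has densities in $[0,1]$ with respect to some such $\mu$. Hence $|\int(g-g^{\mathcal C})\,d\lambda|\le\xi/2$. Changing one factor from $\lambda_j$ to $\lambda'_j$ changes $\int g^{\mathcal C}d\lambda$ by at most $\|\lambda_j-\lambda_j'\|_{\mathcal C}$. This proves (F2). ∎

### A.2 Proof of Lemma 2

Given $f$ and $w\in W$, let $H_w=\{f\ge w+\gamma\}$ and $L_w=\{f\le w-\gamma\}$, and let $S_w$ be the rest of $\mathcal X$. Counting grid points shows that, for every probability measure $\mu$,
$$\frac1J\sum_w\mu(H_w)\ge\mu f-2\gamma,\qquad\frac1J\sum_w\mu(L_w)\ge1-\mu f-\gamma,\qquad\frac1J\sum_w\mu(S_w)\le3\gamma. \tag{A.1}$$

Suppose the lemma fails for $f$. For each $i$, name the measures $P$ and $Q_i$ as $\mu_i^+$ and $\mu_i^-$, so that $\mu_i^+f-\mu_i^-f>4\gamma$. By (A.1), some $w_i\in W$ satisfies $\mu_i^+(H_{w_i})+\mu_i^-(L_{w_i})\ge1+\gamma$. For each cell $C$, put
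$$c_i(C)=\min\{\mu_i^+(H_{w_i}\cap C),\ \mu_i^-(L_{w_i}\cap C)\}.$$
This minimum is at least the sum of its two arguments minus $\max\{P(C),Q_i(C)\}$. By (F1), $\sum_Cc_i(C)\ge\gamma-\xi$.

Choose $\lambda_i^+\le\mu_i^+$ concentrated on $H_{w_i}$ and $\lambda_i^-\le\mu_i^-$ concentrated on $L_{w_i}$, both with cell masses $c_i(C)$. Let $w=(w_1,\dots,w_k)$. For $M\subseteq[k]$, take the admissible tuple with $\lambda_i^+$ for $i\in M$ and $\lambda_i^-$ otherwise. The test $g_{w,M}$ integrates to zero against it, because $f$ realizes $M$ almost everywhere.

By (F2), $\int g_{w,M}\,d\lambda^+\le\xi$ for every $M$. Summing and using (3.2) gives $(\gamma-\xi)^k\le2^k\xi$, which is false for small $\xi$. ∎

### A.3 Proof of Lemma 3

Let $\mathcal C$ and $\mathcal C'$ be the partitions for $P$ and $P'$. By symmetry, it suffices to rule out $P'f-Pf>(3k+4)\gamma$. In that case, (A.1) gives a level $w$ whose sets $H,L,S$ satisfy
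$$P'(H)+P(L)-1-\sum_iQ_i(S)\ge\gamma. \tag{A.2}$$
Write $g_M$ for the test with levels $(w,\dots,w)$. Permuting its arguments amounts to permuting $M$. Put
$$\beta=\frac\gamma{8k},\qquad D=\Big\lceil\frac{16k^2}\gamma\Big\rceil,$$
and assume $\xi\le\gamma/(8k+8)$.

**Step 1: Two systems of columns.** Index the observations as $X_p$, where $p\in\Omega=[k]\times[m]$ and row $i$ is the $i$-th trajectory.

By (F1), $\|Q_i-Q_1\|_{\mathcal C}\le2\xi$. So there is a bijection from row $1$ to row $i$ that preserves the $\mathcal C$-cell of all but $\xi m$ observations. These bijections partition $\Omega$ into $m$ *columns*, each with one position per row. Assign to each column the cell of its entry in row $1$. Define *primed columns* in the same way from $\mathcal C'$.

Call $p$ *exceptional* if $X_p\in S$, or if $X_p$ lies outside the cell assigned to either of its two columns. The exceptional fraction of row $i$ is $e_i\le Q_i(S)+2\xi$.

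Let $\ell(p)=P(L\mid C)$, where $C$ is assigned to the column of $p$. Let $h(p)=P'(H\mid C')$, where $C'$ is assigned to its primed column. Conditional probabilities on null cells are set to zero. By (F1), the averages of $\ell$ and $h$ over row $1$ are at least $P(L)-\xi$ and $P'(H)-\xi$.

Let $R_i$ be the set of nonexceptional positions in row $i$ with $\ell\ge\beta$ and $h\ge\beta$. At the other nonexceptional positions of that row, $\ell+h-1\le\beta$.

**Step 2: Many positions are close to every $R_i$.** Join two distinct positions by an edge if they share a column of either kind. For $i\ge2$, let $\phi_i=\min\{1,\mathrm{dist}(\cdot,R_i)/D\}$, where the distance may be infinite. Define
$$\psi_1=\prod_{j\ge2}(1-\phi_j),\qquad\psi_i=\phi_i\prod_{2\le j<i}(1-\phi_j)\quad(i\ge2).$$
These functions sum to one, and each changes by at most $k/D$ along an edge. Let
$$\nu_i(\psi)=\frac1m\sum_{p\text{ in row }i}\psi(p)\big(\ell(p)+h(p)-1\big).$$
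Since $\ell-1$ is constant on columns and $h$ is constant on primed columns, $|\nu_i(\psi_i)-\nu_1(\psi_i)|\le2k/D$.

For $i\ge2$, the function $\psi_i$ vanishes on $R_i$, so $\nu_i(\psi_i)\le\beta+e_i$. Likewise $\nu_1(\psi_1)\le\beta+e_1+|R^*|/m$, where $R^*=\{p\in R_1:\psi_1(p)>0\}$. Adding these bounds,
$$P(L)+P'(H)-1-2\xi\le\nu_1(1)\le\frac{|R^*|}m+k\beta+\sum_iQ_i(S)+2k\xi+\frac{2k^2}D.$$
By (A.2), $|R^*|\ge\gamma m/2$. Every position in $R^*$ is within distance $D$ of every $R_i$.

**Step 3: Nearby positions can be exchanged.** A *swap* exchanges two rows along the columns of one system, and fixes all other positions. A *reflection* is a conjugate of a swap by a product of swaps. It is again an involution that exchanges two rows and fixes all other positions. We claim:

> If $p$ and $q$ are in different rows and at distance at most $n$, then they are exchanged by a reflection that is a product of at most $4n+1$ swaps.

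For $k=2$, there is one swap per system. A shortest path from $p$ to $q$ alternates between the two swaps and has odd length. Their product along the path is therefore a conjugate of its middle factor.

For $k\ge3$, fix a column $K$. We prove the assertion for all $p\in K$ by induction on $n=\mathrm{dist}(q,K)$. For $n=0$, use a swap. Otherwise, let $q'$ be a neighbor of $q$ at distance $n-1$ from $K$, and let $t$ be a swap exchanging $q$ and $q'$.

- If $p$ is not in the row of $q'$, induction gives a reflection $s$ exchanging $p$ and $q'$. Since $t$ fixes $p$, the reflection $tst$ exchanges $p$ and $q$. It has at most $4n-1$ factors.
- If $p$ is in the row of $q'$, choose $p'\in K$ outside the rows of $q$ and $q'$. The previous case gives $s$ exchanging $p'$ and $q$. The swap $u$ exchanging $p$ and $p'$ fixes $q$, so $usu$ exchanges $p$ and $q$.

This proves the claim.

For each $p\in R^*$ and $i\ge2$, choose such a reflection $s_i$, with at most $4D+1$ factors, that sends $p$ into $R_i$. Let $s_1$ be the identity. Record these reflections, together with the set $A=\{i:X_{s_ip}\in H\}$. There are fewer than $k^2$ swaps. So a single record is shared by a set $B_1\subseteq R^*$ of size at least $bm$, where
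$$b=\frac\gamma2\,2^{-k}\,k^{-2k(4D+1)}.$$
Fix that record and put $B_i=s_iB_1\subseteq R_i$. The observations in $B_i$ all lie in $H$ if $i\in A$, and all lie in $L$ otherwise. The reflection $s_i$ exchanges $B_1$ and $B_i$ and fixes the other $B_j$.

**Step 4: All tests are small.** For a subset $B$ of a row, let $\lambda_B=\frac1m\sum_{p\in B}\delta_{X_p}$. Put
$$\Lambda_M=\int g_M\,d(\lambda_{B_1},\dots,\lambda_{B_k}).$$
By (3.2), $\sum_M\Lambda_M\ge b^k$.

First let $M\subseteq A$. Start from the tuple $(\beta\lambda_{B_i})_i$. For each $i\notin M$, replace the $i$-th entry by a measure that is at most $P$, is concentrated on $L$, and has cell masses $\beta\min\{\lambda_{B_i}(C),P(C)\}$. Such a measure exists because $P(L\mid C)\ge\beta$ on every cell charged by $\lambda_{B_i}$. By (F1), each replacement moves the entry by at most $\xi$ in $\|\cdot\|_{\mathcal C}$. Under the new tuple, $f$ realizes $M$ almost everywhere. So (F2) gives
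$$\Lambda_M\le(k+1)\beta^{-k}\xi. \tag{A.3}$$
If $M\supseteq A$, replace instead the entries $i\in M$ by measures that are at most $P'$ and concentrated on $H$. The same argument, with $\mathcal C'$, gives (A.3) again.

Next, take any $k$ sets lying in distinct rows, and apply a swap to all of them. Two of the sets move. In each of these, at most $2\xi m$ observations change cell in the partition belonging to the swap. So each of the two measures changes by at most $4\xi$ in the corresponding seminorm. By (F2), for $P$ or for $P'$, the integral of $g_M$ changes by at most $9\xi$.

Apply the factors of $s_i$ one at a time. If $M'$ is the image of $M$ under the transposition $(1\ i)$, we obtain
$$|\Lambda_M-\Lambda_{M'}|\le9(4D+1)\xi.$$
Every $M$ has the same size as some subset or superset of $A$, and can be carried to it by at most $3k$ such transpositions. Therefore
$$b^k\le2^k\big((k+1)\beta^{-k}+27k(4D+1)\big)\xi.$$
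Since $b$, $\beta$ and $D$ depend only on $d$ and $\gamma$, this is false for small $\xi$. ∎

## B Proof of Lemma 4

We use the following consequence of [14]. For every $\rho>0$, there are connected regular graphs of one fixed degree, with all nontrivial walk eigenvalues in $[-\rho,\rho]$, whose size and girth both tend to infinity.

Set $r_0=m$ and $r_{j+1}=4^{d+3}r_j^2$, and define
$$\varphi(s)=\frac1n\,\#\{0\le j<n:s\le r_j\}.$$
Choose the graph so large that any $d$ balls of radius $2r_n^2$ cover at most a fraction $1/(3m)$ of $V$.

**A family of gauges.** Give $\mathcal T$ the Hausdorff distance, and let $\mathcal T(v,s)=\{\tau:\mathrm{dist}(v,\tau)\le s\}$. Call a vector in $\Theta$ *$s$-small* if it is a sum of at most $s$ even vectors, each with support of diameter at most $s$.

Let $N_v(\theta)$ be the least integer $s\ge m$ such that $\theta$ is the sum of an $s$-small vector and a vector supported on $\mathcal T(v,s)$. It does not depend on the coordinates of $\theta$ in $\mathcal T(v,m)$. The definition gives
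$$N_v(\theta+\theta')\le N_v(\theta)+N_v(\theta'),\qquad N_{v'}(\theta)\le N_v(\theta)+\mathrm{dist}(v,v'). \tag{B.1}$$
We also claim that, if $N_v(\theta)\le s$, then some $s$-small $u$ satisfies
$$\mathrm{supp}(\theta+u)\subseteq\mathrm{supp}(\theta)\cap\mathcal T(v,2s^2). \tag{B.2}$$

To prove this, take a decomposition of $\theta$ as in the definition. Group its even summands into connected components, joining two summands when their supports meet. The union of the supports in a group has diameter at most $s^2$. Let $u$ be the sum over the groups whose union misses $\mathcal T(v,s)$. On those unions $\theta=u$, and elsewhere $u=0$. The remaining summands are supported in $\mathcal T(v,s+s^2)$. This proves (B.2).

**The construction.** Define
$$p_\theta(v)=\big(v,\ \theta|_{\mathcal T\setminus\mathcal T(v,m)}\big),\qquad f_\zeta\big(p_\theta(v)\big)=\varphi\big(N_v(\theta+\zeta)\big),$$
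and let $\mathcal X$ be the set of all points $p_\theta(v)$. The functions are well defined, since $N_v$ ignores the omitted coordinates. Property (a) is immediate.

For (b), we have $N_v(0)=m$ and $\varphi(m)=1$. If $\varphi(N_v(e_\tau))>0$, apply (B.2) to $e_\tau$ with $s=r_n$. The vector $e_\tau+u$ is odd, hence nonzero. Therefore $\mathrm{dist}(v,\tau)\le2r_n^2$, which holds for at most a fraction $1/(3m)$ of the vertices.

**Property (c).** Suppose it fails at points $x_i=p_{\theta_i}(v_i)$, $i\in[d+1]$. Let $f_\zeta$ be high at all of them, and let $f_{\zeta_i}$ be low exactly at $x_i$.

Among these functions, write the smallest high value at $x_i$ as $1-j_i/n$. The low value is smaller by at least $2/n$, so $j_i\le n-2$. Put $s_i=r_{j_i}$. Then
$$N_{v_i}(\theta_i+\zeta)\le s_i,\qquad N_{v_i}(\theta_i+\zeta_j)\le s_i\ \ (j\ne i),\qquad N_{v_i}(\theta_i+\zeta_i)>4^{d+3}s_i^2.$$
By (B.1), the even vectors $\eta_i=\zeta+\zeta_i$ satisfy
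$$N_{v_j}(\eta_i)\le2s_j\ \ (j\ne i),\qquad N_{v_i}(\eta_i)>4^{d+3}s_i^2-s_i. \tag{B.3}$$
Relabel so that $s_1\le\dots\le s_{d+1}$. For $j<i$, (B.1) and (B.3) give
$$\mathrm{dist}(v_i,v_j)>4^{d+3}s_i^2-3s_i\ge4^{d+2}s_i^2. \tag{B.4}$$

Put $t_j=2^js_j$ and $\eta^{(0)}=\eta_{d+1}$. For $j=1,\dots,d$, we construct $\eta^{(j)}$ by adding a $t_j$-small vector to $\eta^{(j-1)}$. At stage $j$,
$$N_{v_j}(\eta^{(j-1)})\le2s_j+t_1+\dots+t_{j-1}\le t_j.$$
So (B.2) lets us ensure that $\mathrm{supp}\,\eta^{(j)}\subseteq\mathrm{supp}\,\eta^{(j-1)}\cap\mathcal T(v_j,2t_j^2)$.

Every $\tau\in\mathrm{supp}\,\eta^{(d)}$ therefore meets each of the $d$ balls $B(v_j,2t_j^2)$. These balls are disjoint by (B.4). Since $|\tau|\le d$, it consists of exactly one vertex from each ball. Thus the even vector $\eta^{(d)}$ has support of diameter at most $4t_d^2$. It follows that
$$N_{v_{d+1}}(\eta_{d+1})\le4t_d^2+t_1+\dots+t_d\le4^{d+2}s_{d+1}^2,$$
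which contradicts (B.3). ∎

## C Proof of Theorem 3

**Upper bound.** The loss functions $\mathbf 1\{h(x)\ne y\}$ form a binary class of VC dimension at most $d$. Hence $\mathrm{fat}_\gamma\le d$ at every scale. Apply Theorem 1(1) with $\gamma=\varepsilon/(9d+21)$, and return an $\varepsilon/3$-minimizer of the estimated error.

**The hard class.** Let $\kappa=\lfloor d/2\rfloor-1$ and fix $m$. Take a graph from the family in Appendix B with girth at least $10m$. Let $\mathcal U$ be the set of tuples $\tau=(z_1,\dots,z_\kappa,x)$ of vertices with pairwise distances greater than $4m$. Take the graph so large that $\mathcal U$ contains at least $98\%$ of all tuples.

Write $x(\tau)$ for the last entry of $\tau$, and let $A_\tau=\{x(\tau)\}\cup\bigcup_iB(z_i,m)$. For $\theta\in\mathbb F_2^{\mathcal U}$, define
$$p_\theta(v)=\big(v,(\theta_\tau)_{\tau:\,v\notin A_\tau}\big),\qquad y_\theta(v)=\sum_{\tau:\,x(\tau)=v}\theta_\tau,\qquad c_\theta=\{p_\theta(v):y_\theta(v)=1\}.$$
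The class consists of all the sets $c_\theta$, on disjoint domains for different $m$.

**No learner succeeds.** Draw $\theta$ uniformly, and map the random walks through $v\mapsto(p_\theta(v),y_\theta(v))$. Let $\tau$ list the $\kappa$ starting vertices and an independent uniform test vertex. If $\tau\in\mathcal U$, flipping $\theta_\tau$ changes the test label, but changes neither the data nor the test point. The expected error is therefore at least $0.49$ on average over $\theta$, and hence for some $\theta$.

**The VC dimension is at most $2\kappa+2\le d$.** We first note that any three vertices in a ball $B(z,m)$ can be named $u,u',u''$ so that every ball $B(z',m)$ containing $u'$ and $u''$ also contains $u$. Indeed, $B(z,4m)$ induces a tree, and this tree contains all geodesics between vertices of $B(z,2m)$. Let $o$ be the median of the three vertices in the tree, and let $u$ be the one closest to $o$. The geodesic from $z'$ to one of $u',u''$ passes through $o$, so $\mathrm{dist}(z',u)\le m$.

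Suppose that $2\kappa+3$ points are shattered. They form a set $p_\theta(U)\subseteq c_\theta$ for some $\theta$, and all nonempty traces on them come from the same domain. For $v\in U$ and $E=\mathrm{supp}(\theta+\theta')$, we have $p_\theta(v)\in c_{\theta'}$ exactly when both of the following hold:

- $v\in A_\tau$ for every $\tau\in E$;
- $v=x(\tau)$ for an even number of $\tau\in E$.

A concept omitting just one of the points shows that some $A_\tau$ contains $2\kappa+2$ vertices of $U$. Three of them then lie in one ball. Name them $u,u',u''$ as above.

Now let $c_{\theta'}$ contain $p_\theta(u')$ and $p_\theta(u'')$. The pieces of each $A_\tau$ are more than $2m$ apart. So for every $\tau\in E$, the vertices $u'$ and $u''$ lie in the same ball of $A_\tau$. That ball contains $u$, and in particular $u\ne x(\tau)$. Hence $c_{\theta'}$ also contains $p_\theta(u)$, which contradicts shattering. ∎

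## D Proof of Theorem 4

We follow the block-level argument of [11], with many more ghost blocks than real ones. Let $t=\varepsilon/3$, let $\sigma_m^2/t^2\le\eta\le1$, and let $1\le b\le s\le\kappa$ be integers. We prove that
$$\Pr\big(\exists f:|Q_if-Pf|>3t\text{ for at least }s\text{ indices }i\big)\le2^{\kappa+1}\,16^s\Big(\frac{120s}{bt\eta}\Big)^d\eta^{s-b+1}. \tag{D.1}$$

*Symmetrization.* At the cost of a factor $2^\kappa$, consider only the indices $1,\dots,s$. Add independent ghost trajectories to these, for a total of $T=\lceil s/\eta\rceil$. For a fixed $f$, Chebyshev's inequality bounds the expected number of ghosts with error above $t$ by $(T-s)\eta\le s$. At the cost of a factor $2$, we may therefore also require that the witnessing $f$ has at most $2s$ such ghosts.

*Discretization.* Cover $\mathcal F$ in $L_1$ of the measure $\frac1{2T}\sum_{i\le T}(Q_i+P)$, at radius $bt/(2T)\ge bt\eta/(4s)$. The cover has at most $(120s/(bt\eta))^d$ elements, and does not depend on the order of the trajectories.

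If $f'$ is the neighbor of $f$ in the cover, then $|(Q_i-P)(f-f')|>t$ for fewer than $b$ indices. So the set $E(f')=\{i:|(Q_i-P)f'|>2t\}$ has at most $4s$ elements, and at least $s-b+1$ of them lie in $[s]$.

*Permutation.* Permuting the $T$ trajectories uniformly at random preserves their law. For a fixed $f'$ with $|E(f')|\le4s$, the probability that at least $s-b+1$ of these indices land in $[s]$ is at most
$$2^{4s}(s/T)^{s-b+1}\le16^s\eta^{s-b+1}.$$
A union bound over the cover proves (D.1).

The median can fail only if at least $s=\lceil\kappa/2\rceil$ trajectories have error above $\varepsilon$.

In the first case of the theorem, $s=d+1$. Take $b=1$ and $\eta=\sigma_m^2/t^2$. The right side of (D.1) is then at most $C_d\,\sigma_m^2\varepsilon^{-d-2}$, where $C_d$ depends only on $d$. This is at most $\delta$ for a suitable $c_d$.

In the second case, take $b=\lceil s/2\rceil$ and $\eta=2^{-14}$. The right side is at most
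$$2(64\sqrt\eta)^s\Big(\frac{240}{t\eta}\Big)^d\le2^{1-\kappa/2}\Big(\frac{2^{24}}\varepsilon\Big)^d\le\delta.\qquad∎$$
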